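\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{\LARGE The feasibility margin required for violation-free multi-agent
optimization\\ and safe distributed control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how strictly feasible a time-varying constraint-coupled
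convex program must be for a network of agents to satisfy its constraints at
all times. Inputs are bounded, messages travel one hop per round, and the data
drift by at most $\nu$ per round. For every communication graph and every
coupling pattern, the smallest Slater margin that guarantees a violation-free
distributed controller equals $\min_r\{\eps(r)+\nu r\}$ up to absolute
constants, where $\eps$ is the profile that defines Yu's Property~A. The lower
bound holds for all controllers. For constraints between neighbors, the margin
is of order $\sqrt\nu$ on planar networks of large diameter, whatever the
number $N$ of agents, and of order $\sqrt{\nu\ln N}$ on the worst networks. A
fixed communication rate suffices for a whole family of networks exactly when
the family has Property~A. We also give a primal decomposition algorithm that
exchanges one scalar per constraint, keeps all local problems feasible, tracks
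the optimal cost, and attains the worst-case optimal margin. For control
barrier function (CBF) filters, these results yield sampling periods that
guarantee safety.
\end{abstract}

\section{Introduction}

Many networked systems obtain their control inputs from a
\emph{constraint-coupled} optimization problem
\begin{equation*}
 \min_{x_i\in X_i}\ \sum_{i=1}^N f_i(x_i)\qquad
 \text{s.t.}\quad g^m(x_1,\dots,x_N)\le0,\quad m=1,\dots,M,
\end{equation*}
in which each agent knows only its own cost and its own contribution to the
constraints. Economic dispatch is one example. The quadratic program (QP)
induced by the control barrier functions of a multi-robot team is another
\cite{ames,wang}. The data of these problems change while the agents are still
exchanging messages, and the current iterate is applied to the plant. The
algorithm must therefore be \emph{violation-free}: every iterate has to satisfy
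the current constraints.

The standard route to this property is primal decomposition \cite{notarnicola}.
Each constraint is split into local shares, each agent optimizes within its
shares, and the shares are renegotiated. Static problems are treated in this
way in \cite{wu,mestres,liu}. Tan, Liu, Johansson and Dimarogonas \cite{tan},
whose work is the starting point of this paper, give a continuous-time scheme
for several constraints and apply it to time-varying CBF-induced QPs. They
assume that every local problem is strictly feasible for \emph{every} choice of
shares, and they single out this assumption as a restriction to be removed. It
fails when inputs are bounded. The guarantees of \cite{liu,yong} rest on rank
conditions that imply it.

Two recent works address local feasibility. Sah and Keshavan \cite{sah} compute
the shares centrally. Li, De Carli and Dimarogonas \cite{li} add a logarithmic
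barrier to the flow of \cite{tan}. They prove that the local problems stay
feasible whenever the centralized problem has a uniform positive Slater margin,
and they leave optimality along the closed loop open. As in \cite{tan,yong},
the analysis is in continuous time and neighbors communicate instantaneously.

Once each hop takes time, a more basic question appears. \emph{Given the
network and its communication rate, how large must the margin of the
centralized problem be for a violation-free distributed controller to exist at
all?} The answer decides whether a safety filter can be distributed, and
whether its links must become faster as the team grows. To the best of our
knowledge, no characterization has been given.

The closest mathematical results concern static problems. Averaging the
solutions of overlapping local linear programs goes back to Kuhn, Moscibroda
and Wattenhofer \cite{kmw}. Flor\'een, Kaski, Musto and Suomela \cite{floreen}
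use it to approximate max-min linear programs on graphs of bounded growth, and
they rule out local approximation schemes on certain graphs of large girth.
Separately, Bell and Nag\'orko \cite{bell} express Property~A, a notion from
coarse geometry \cite{yu,higson}, as a linear program and identify its dual as
a flow problem. We use both the averaging idea and this duality.

The contributions of this paper are the following.
\begin{enumerate}
\item For every communication graph and every coupling pattern, the critical
margin lies between $\rho/64$ and $4\rho$, where
$\rho=\min_r\{\eps(r)+\nu r\}$ can be computed by linear programming
(Theorem~\ref{thm:law}). The upper bound covers general convex problems with
input constraints and includes a cost guarantee. The lower bound allows
unlimited memory, computation and message size.
\item A family of networks with short-range coupling can be served at a fixed
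communication rate if and only if it has Property~A. Otherwise even the
accumulated violation cannot be bounded (Theorem~\ref{thm:scale}).
\item A primal decomposition algorithm with scalar messages is violation-free
and nearly optimal in cost, without any assumption on the local problems
(Theorem~\ref{thm:alg}). The margin it needs is optimal in the worst case, and
it is independent of $N$ on networks of polynomial growth.
\end{enumerate}

Section~\ref{sec:setup} describes the model. Sections~\ref{sec:upper}
and~\ref{sec:lower} prove the matching bounds, and Section~\ref{sec:alg}
presents the algorithm. Section~\ref{sec:cases} evaluates the margin on
standard networks. Section~\ref{sec:cbf} treats safe distributed control.

\section{Preliminaries and problem setup}\label{sec:setup}

\textit{Notations:} We write $a_+=\max\{a,0\}$, and $\one$ is the vector of
ones. For probability vectors, $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. The
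relation $a\asymp b$ means that $a/b$ is bounded above and below by positive
constants.

\subsection{Problem setup}

A \emph{network} is a pair $(\cG,\cK)$ of undirected graphs on the agent set
$\cI=\{1,\dots,N\}$. The \emph{communication graph} $\cG$ is connected. It has
hop distance $d$, diameter $D$ and balls $B(i,r)=\{j:d(i,j)\le r\}$. The
\emph{coupling graph} $\cK$ has at least one edge and lists the pairs
$i\sim j$ that may share a constraint. Its hop distance, possibly infinite, is
$d_\cK$. The \emph{range} of the coupling is $\ell=\max_{i\sim j}d(i,j)$.
Collective constraints correspond to a complete $\cK$, and constraints between
neighbors to $\cK=\cG$. No relation between the two graphs is assumed.

At round $k=0,1,2,\dots$ the agents face the problem
\begin{equation}\label{eq:P}
\begin{aligned}
 F^\star(k)=\min_{x\in X}\ &F(x,k):=\sum_{i\in\cI}f_i(x_i,k)\\
 \text{s.t.}\ \ &g^m(x,k):=\sum_{i\in\cI_m}\alpha_i^m g_i^m(x_i,k)\le0,
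 \qquad m\in\cM .
\end{aligned}
\end{equation}
Here $X=\prod_iX_i$, the set $\cM$ is finite and nonempty, each $\cI_m$ is a
clique of $\cK$, and the weights $\alpha_i^m>0$ sum to one over $i\in\cI_m$.
Let $\cM_i=\{m:i\in\cI_m\}$. Fix $\nu>0$ and $\sigma>0$.

\begin{assumption}[Drift]\label{ass:drift}
Each $X_i\subset\mathbb R^{d_i}$ is nonempty, compact and convex. Each
$f_i(\cdot,k)$ and $g_i^m(\cdot,k)$ is a continuous convex function from $X_i$
to $[-1,1]$. Its value at any fixed point changes by at most $\nu$ from one
round to the next.
\end{assumption}

\begin{assumption}[Margin]\label{ass:margin}
For every $k$, some $x\in X$ satisfies $g^m(x,k)\le-\sigma$ for all $m$. One
such point $x^0$ is given for $k=0$.
\end{assumption}

The bounds are a normalization. A constraint $\sum_i\tilde g_i\le0$ with
$|\tilde g_i|\le B_i$ takes the form in \eqref{eq:P} with $g_i=\tilde g_i/B_i$
and $\alpha_i=B_i/\sum_jB_j$. A problem satisfying both assumptions is called a
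\emph{$(\nu,\sigma)$-instance}. Its existence forces $\sigma\le1$. The
\emph{fixed data} of an instance are the network, $\nu$, $\sigma$, $x^0$, and
all $X_i$, $\cI_m$ and $\alpha_i^m$. The functions $f_i(\cdot,k)$ and
$g_i^m(\cdot,k)$ are revealed to agent $i$ at round $k$.

\begin{definition}
A \emph{distributed controller} selects each $x_i(k)\in X_i$ as a function of
the fixed data and of the functions revealed to the agents $j$ at rounds
$k'\le k-d(i,j)$. It is \emph{violation-free} if $g^m(x(k),k)\le0$ for all $m$
and $k$ on every $(\nu,\sigma)$-instance on the network. The \emph{critical
margin} $\sigma^\star$ of the network at drift $\nu$ is the infimum of all
$\sigma>0$ for which a violation-free distributed controller exists.
\end{definition}

Every deterministic synchronous message-passing algorithm is a distributed
controller. Randomization does not help: if a controller is violation-free
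almost surely, then so is its mean output, by convexity. Note that
$\sigma^\star$ is a worst case over all problems on the network. A particular
problem may need less.

\subsection{The locality profile}

For $r\ge0$, let each agent $i$ choose a probability vector $\mu_i$ on $\cI$
that is supported in $B(i,r)$. Define
\begin{equation}\label{eq:profile}
 \eps(r)=\min_{\mu}\ \max_{i\sim j}\ \TV(\mu_i,\mu_j),\qquad
 \rho=\min_{r\ge0}\ \{\eps(r)+\nu r\}.
\end{equation}
The first minimum is a linear program of size polynomial in $N$. The second is
attained at an integer. The function $\eps$ is nonincreasing, with $\eps(0)=1$
and $\eps(D)=0$. Hence
\begin{equation}\label{eq:trivial}
 \min\{1,\nu\}\le\rho\le\min\{1,\nu D\}.
\end{equation}
A family of networks has \emph{Property~A} if $\eps(r)\to0$ as $r\to\infty$,
uniformly over the family. For $\cK=\cG$ and bounded degrees, this is Yu's
Property~A \cite{yu} in the form given by Higson and Roe \cite{higson}.

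The two terms in $\rho$ are the two sources of error. Agents that coordinate
over a radius $r$ disagree by $\eps(r)$, and the data they share are outdated
by about $\nu r$. We show that a primal solution of the linear program in
\eqref{eq:profile} gives a controller, and that a dual solution gives problems
that defeat every controller.

\section{A violation-free controller for every network}\label{sec:upper}

\begin{proposition}[Sufficiency]\label{prop:upper}
If $\sigma\ge4\rho$, there is a violation-free distributed controller. It
satisfies $F(x(k),k)-F^\star(k)\le24N\rho/\sigma$ for all $k\ge4\rho/\nu$.
\end{proposition}

\begin{proof}
We may assume $\sigma\le1$. Let the integer $r$ and the vectors $\mu_i$ attain
the minima in \eqref{eq:profile}, and put $R=4r$. Since $\eps(r)<1$, the
supports of $\mu_i$ and $\mu_j$ meet whenever $i\sim j$. Thus $\ell\le2r$.

For $k<R$ apply $x^0$, which is feasible because $\nu R\le4\rho$. For $k\ge R$
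and each $o\in\cI$, let $z^o$ be the minimum-norm solution of
\begin{equation}\label{eq:ball}
 \min_z\ \sum_{i\in B(o,r)}\mu_i(o)f_i(z_i,k-R)\quad\text{s.t.}\quad
 g^m(z,k-R)\le-4\rho\ \text{ whenever }\cI_m\cap B(o,r)\ne\emptyset ,
\end{equation}
in the variables $z_j\in X_j$, $j\in B(o,3r)$. This problem is feasible by
Assumption~\ref{ass:margin}. At round $k$, every agent in $B(o,r)$ knows its
data. Agent $i$ can therefore apply
\[
 x_i(k)=\sum_o\mu_i(o)\,z_i^o\in X_i .
\]

Fix $m$ and an agent $j\in\cI_m$. For $i\in\cI_m$, convexity and $|g_i^m|\le1$
give
\[
 g_i^m(x_i(k),k-R)\le\sum_o\mu_i(o)g_i^m(z_i^o,k-R)
 \le\sum_o\mu_j(o)g_i^m(z_i^o,k-R)+2\eps(r).
\]
Constraint $m$ appears in \eqref{eq:ball} whenever $\mu_j(o)>0$. Summing with
the weights $\alpha_i^m$ and adding the drift, we obtain
$g^m(x(k),k)\le-4\rho+2\eps(r)+4\nu r\le0$.

The cost bound is trivial if $\sigma<8\rho$, since the gap is at most $2N$.
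Otherwise, let $x'$ be the convex combination of an optimizer at round $k$,
with weight $1-8\rho/\sigma$, and a point of margin $\sigma$ at round $k$. Then
$F(x',k)\le F^\star(k)+16N\rho/\sigma$ and $g^m(x',k-R)\le-4\rho$ for all $m$.
So $x'$ is feasible in every problem \eqref{eq:ball}, and
\[
 F(x(k),k-R)\le\sum_o\sum_i\mu_i(o)f_i(z^o_i,k-R)
 \le\sum_o\sum_i\mu_i(o)f_i(x'_i,k-R)=F(x',k-R).
\]
Moving both sides to round $k$ costs at most $2N\nu R\le8N\rho/\sigma$.
\end{proof}

\section{Lower bounds and the critical margin}\label{sec:lower}

Call an instance \emph{elementary} if its costs vanish, its sets $X_i$ are
polytopes, each constraint is affine and involves two agents, and only the
constant terms change with time. We use two constructions. Which one applies
depends on whether, for a given integer $J\ge1$ and real $q>0$,
\begin{equation}\label{eq:short}
 d_\cK(i,j)\le J\ \Longrightarrow\ d(i,j)\le q\qquad\text{for all }i,j\in\cI .
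\end{equation}

\subsection{A short chain of constraints between distant agents}

\begin{lemma}\label{lem:chain}
Suppose that \eqref{eq:short} fails and $\sigma<\frac18\min\{\nu q,1/J\}$. Then
every distributed controller violates a constraint on some elementary
$(\nu,\sigma)$-instance.
\end{lemma}

\begin{proof}
Take a simple path $i_0,\dots,i_p$ in $\cK$ with $1\le p\le J$ and
$d(i_0,i_p)>q$. Each of its vertices is farther than $q/2$ in $\cG$ from one of
the two ends. After reversing the path if necessary, the set
$S=\{t:d(i_0,i_t)>q/2\}\subseteq\{1,\dots,p\}$ has at least $p/2$ elements.

For $t<p$, give agent $i_t$ a scalar variable $x_t\in[-1,1]$. All other agents
have the input set $\{0\}$, so $x_p=0$. For $t=1,\dots,p$ impose the two
constraints
\[
 \pm\tfrac14\bigl(x_{t-1}-x_t-b_t(k)\bigr)-\sigma\le0 .
\]
Both weights are $\frac12$. The term of agent $i_{t-1}$ is
$\pm x_{t-1}/2-2\sigma$, and that of agent $i_t$ is $\mp(x_t+b_t(k))/2$. Let
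$b_t=0$ for $t\notin S$. For $t\in S$, let $b_t(k)=\min\{2\nu k,1/p\}$ in one
instance, and let $b_t(k)$ be its negative in a second instance. The point
$x_t=\sum_{t'>t}b_{t'}(k)$ lies in $X$ and has margin $\sigma$. Both are
therefore $(\nu,\sigma)$-instances, with $x^0=0$.

At round $T=\lfloor q/2\rfloor+1$, agent $i_0$ has received no function of a
positive round from any $i_t$ with $t\in S$. Its output $x_0(T)$ is thus the
same in the two instances. If no constraint is violated, summing along the path
gives $|x_0(T)-\sum_tb_t(T)|\le4\sigma p$ in both. Hence
\[
 4\sigma p\ge|S|\min\{2\nu T,1/p\}\ge\tfrac p2\min\{\nu q,1/J\},
\]
which contradicts the assumption on $\sigma$.
\end{proof}

\subsection{Problems that every agent sees as feasible}

In the second construction, agent $i$ has one coordinate $x_{ij}$ for each
$j\sim i$. An agent that is isolated in $\cK$ has the input set $\{0\}$. For an
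edge $e=\{i,j\}$ of $\cK$, put $s_e(x)=(x_{ij}+x_{ji})/2$. The next lemma turns
the dual program of \cite{bell} into input sets for which $s_e=0$ can be
achieved on every ball, although some $s_e$ is always at least $\eps(R)$.

\begin{lemma}\label{lem:dual}
Let $R\ge0$ and $\eps=\eps(R)$. There are a probability vector $w$ on the edges
of $\cK$ and polytopes $X_i$, with all coordinates in $[-1,1]$, such that
\begin{enumerate}
\item $\sum_ew_es_e(x)\ge\eps$ for all $x\in X$;
\item some $\bar x\in X$ satisfies $s_e(\bar x)\le\eps$ for all $e$;
\item for each $o\in\cI$ there is a vector $\varphi^o$ with entries in $[-1,1]$
such that $s_e(\varphi^o)=0$ for all $e$ and $\varphi_i^o\in X_i$ for all
$i\in B(o,R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the polytope of pairs $(w,\Phi)$ in which $w$ is a probability vector
on the edges, $\Phi^o_{ij}=-\Phi^o_{ji}$, and $|\Phi^o_{ij}|\le w_{\{i,j\}}$
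for all $o$ and all $i\sim j$. For every $\mu$,
\[
 \max_{i\sim j}\TV(\mu_i,\mu_j)
 =\max_{(w,\Phi)}\frac12\sum_{\{i,j\}}\sum_o\Phi^o_{ij}\bigl(\mu_i(o)-\mu_j(o)\bigr)
 =\max_{(w,\Phi)}\frac12\sum_i\sum_o\mu_i(o)\sum_{j\sim i}\Phi^o_{ij}.
\]
By the minimax theorem, some $(w,\Phi)$ satisfies $\sum_i\lambda_i=2\eps$,
where $\lambda_i=\min_{o\in B(i,R)}\sum_{j\sim i}\Phi^o_{ij}$. Define
\[
 X_i=\Bigl\{x_i:\ \|x_i\|_\infty\le1,\ \
 \sum_{j\sim i}w_{\{i,j\}}x_{ij}\ge\lambda_i\Bigr\},\qquad
 \varphi^o_{ij}=\Phi^o_{ij}/w_{\{i,j\}},
\]
with $0/0=0$. Point 3) holds by construction. Summing the defining inequalities
over $i$ gives Point 1). For Point 2), take an optimal $\mu$ and put
$\bar x_i=\sum_o\mu_i(o)\varphi^o_i\in X_i$. Then
$s_e(\bar x)=\frac12\sum_o(\mu_i(o)-\mu_j(o))\varphi^o_{ij}\le\eps$.
\end{proof}

We now tighten the constraints slowly on one ball, which preserves the margin.
Tightening them everywhere would destroy it. For a long time, no agent near the
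center of the ball can tell the two situations apart.

\begin{lemma}\label{lem:ramp}
Suppose that \eqref{eq:short} holds, $R\ge3q$ and $\eps:=\eps(R)\ge1/(2J)$. Let
$0<\delta\le\min\{\eps,\frac18\}$, $\sigma\le\frac14$,
$T=\lfloor R-3q\rfloor+1$ and $\pi_0,\dots,\pi_T\ge0$. For every distributed
controller there are an elementary $(\nu,\sigma)$-instance and a constraint $e$
with
\begin{equation}\label{eq:ramp}
 \sum_{k=0}^T\pi_k\,g^e(x(k),k)\ \ge\
 \sum_{k=0}^T\pi_k\Bigl(\frac\delta3-\sigma-(\delta-\nu k)_+\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Use the sets of Lemma~\ref{lem:dual} and put $x^0=\bar x$. Each edge
$e=\{i,j\}$ of $\cK$ carries one constraint, with weights $\frac12$ and terms
$g^e_i=x_{ij}/3+b_e(k)$ and $g^e_j=x_{ji}/3+b_e(k)$. Thus
$g^e(x,k)=s_e(x)/3+b_e(k)$. Let
\[
 b(k)=-\sigma-\frac{\eps+2\delta}{3}+\min\{\nu k,\delta\}\in[-\tfrac23,0].
\]
For $o\in\cI$ put $A_o=B(o,R-q)$. In the problem $\cP_o$ we set $b_e(k)=b(k)$
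if $e\subseteq A_o$, and $b_e(k)=b(0)$ otherwise. In the problem $\cP_\infty$
we set $b_e(k)=b(k)$ for all $e$. All these problems have the same fixed data
and satisfy Assumption~\ref{ass:drift}.

\emph{Step 1: each $\cP_o$ has margin $\sigma$.} The point $x^0$ has margin
$\sigma$ at round $0$. Define
\[
 \chi_i=\Bigl(1-\frac{d_\cK(i,A_o)}J\Bigr)_+,\qquad
 x_i=\bar x_i+\frac\delta\eps\,\chi_i\,(\varphi_i^o-\bar x_i).
\]
If $\chi_i>0$, then $i\in B(o,R)$ by \eqref{eq:short}. Hence $x\in X$. For
$e=\{i,j\}$ we have $|\chi_i-\chi_j|\le1/J$ and
\[
 s_e(x)=\Bigl(1-\frac\delta\eps\chi_j\Bigr)s_e(\bar x)
 +\frac\delta{2\eps}(\chi_i-\chi_j)(\varphi^o_{ij}-\bar x_{ij}).
\]
This is at most $\eps-\delta$ if $e\subseteq A_o$, and at most
$\eps+\delta/(\eps J)\le\eps+2\delta$ for every $e$. Since
$b(k)\le-\sigma-(\eps-\delta)/3$, it follows that $g^e(x,k)\le-\sigma$ in
$\cP_o$ for all $e$ and $k$.

\emph{Step 2: indistinguishability.} Let $j=i$ or $j\sim i$. We claim that, up
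to round $T$, agent $j$ has the same information in $\cP_i$ as in $\cP_\infty$.
The functions of round $0$ agree. Functions of later rounds reach $j$ only from
agents $j'$ with $d(j,j')\le T-1\le R-3q$. Coupled agents are within distance
$q$ by \eqref{eq:short}. So every edge at such a $j'$ lies within distance
$q+(R-3q)+q$ of $i$, that is, in $A_i$. This proves the claim.

Let $\hat x_j(k)$ be the output of agent $j$ in $\cP_j$. By the claim, for
$k\le T$ it is also the output of agent $j$ in $\cP_i$ for every $i\sim j$.

\emph{Step 3: averaging.} We have $\hat x(k)\in X$, so Point 1) of
Lemma~\ref{lem:dual} gives
\[
 \sum_ew_e\Bigl(\frac{s_e(\hat x(k))}3+b(k)\Bigr)\ge\frac\eps3+b(k)
 =\frac\delta3-\sigma-(\delta-\nu k)_+ .
\]
Multiply by $\pi_k$ and sum over $k$. For some edge $e=\{i,j\}$, the sum
$\sum_k\pi_k(s_e(\hat x(k))/3+b(k))$ is at least the right-hand side of
\eqref{eq:ramp}. By Step 2 and $e\subseteq A_i$, this sum is the left-hand side
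of \eqref{eq:ramp} in the instance $\cP_i$.
\end{proof}

\subsection{Main results}

\begin{theorem}[Critical margin]\label{thm:law}
For every network and every $\nu>0$,
\[
 \frac1{64}\,\min_{r\ge0}\{\eps(r)+\nu r\}\ \le\ \sigma^\star\ \le\
 4\,\min_{r\ge0}\{\eps(r)+\nu r\}.
\]
The lower bound already holds for elementary instances.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Let $\sigma<\rho/64$, and put
$J=\lceil1/\rho\rceil\le2/\rho$ and $q=\rho/(8\nu)$. If \eqref{eq:short} fails,
Lemma~\ref{lem:chain} applies, because $\min\{\nu q,1/J\}=\rho/8$.

If \eqref{eq:short} holds, put $R=4q$ and $\delta=\rho/8$. The definition of
$\rho$ gives $\eps(R)\ge\rho-\nu R=\rho/2\ge1/(2J)$. So Lemma~\ref{lem:ramp}
applies, and $\nu T>\nu q=\delta$. Taking $\pi_T=1$ and all other $\pi_k=0$, we
obtain $g^e(x(T),T)\ge\rho/24-\sigma>0$.
\end{proof}

\begin{theorem}[Scalability]\label{thm:scale}
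For a family of networks whose ranges are at most $\bar\ell<\infty$, the
following are equivalent.
\begin{enumerate}
\item The family has Property~A.
\item For every $\sigma>0$ there is $\nu>0$ such that every network of the
family has a violation-free distributed controller.
\item For every $\sigma>0$ there are $\nu>0$ and $H<\infty$ such that every
network of the family has a distributed controller with
$\sum_{k=0}^Tg^m(x(k),k)\le H$ for all $m$ and $T$, on all
$(\nu,\sigma)$-instances.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1). Choose $r\ge1$ with $\eps(r)\le\sigma/8$ on the whole family, and
let $\nu=\sigma/(8r)$. Then $4\rho\le\sigma$, and 2) follows from
Proposition~\ref{prop:upper}. Clearly 2) implies 3).

Suppose that 1) fails. Then there is $\eps_0\in(0,1]$ such that, for every $R$,
some network of the family has $\eps(R)\ge\eps_0$. Put
$J=\lceil1/\eps_0\rceil$, $q=J\bar\ell$, $\delta=\eps_0/8$ and
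$\sigma=\delta/6$. Condition \eqref{eq:short} holds. For any $\nu>0$ and
$R\ge3q$, Lemma~\ref{lem:ramp} with all $\pi_k=1$ gives an accumulated value of
at least $(R-3q)\delta/6-\delta(1+\delta/\nu)$. This is unbounded in $R$, so 3)
fails.
\end{proof}

\begin{remark}[Source of the difficulty]
In each instance of Lemma~\ref{lem:ramp}, a single constant input has margin
$\sigma$ at all times. The agents fail only because they cannot learn this
input quickly enough. There is no conflict with the continuous-time guarantee
of \cite{li}, which holds for every positive margin. Theorem~\ref{thm:law}
shows that no implementation with a finite communication rate can keep such a
guarantee.
\end{remark}

\section{Proposed algorithm}\label{sec:alg}

The controller of Section~\ref{sec:upper} transmits entire functions and solves
problems that involve many agents. This section gives an algorithm in which
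each agent solves problems of its own size and transmits scalars. As in
\cite{tan}, the applied input solves a local problem with negotiated shares.
The difference is that each share is an average of proposals that the agent was
able to meet. This keeps the local problems feasible.

Let $\bar M\ge\max_i|\cM_i|$ and define
\begin{equation}\label{eq:Lambda}
 \eta=2\nu\ell,\qquad
 Z=\max_{o\in\cI}\sum_{i\in\cI}\Bigl(1+\frac\sigma{28}\Bigr)^{-d_\cK(i,o)}\le N .
\end{equation}
Choose any $\Lambda\ge\max\{2,\ln(11\bar MZ/(\sigma\eta))\}$ and set
\[
 \kappa=20\sqrt{\nu\ell\Lambda},\qquad \theta=\frac{\kappa}{100\Lambda},\qquad
 c_{\min}=\frac\eta{\bar M},\qquad\gamma=\frac1{50},\qquad
 \psi(u)=2u-\frac{u^2}2 .
\]
These parameters satisfy
\begin{equation}\label{eq:rel}
 \eta/\theta=50\Lambda\theta=\kappa/2,\qquad\sqrt\eta\le\kappa/20,\qquad
 \theta\le\kappa/200 .
\end{equation}

Iteration $n$ starts at round $k_n=2\ell n$. Each constraint $m$ has a price
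$c^m_n$, which is updated by a fixed \emph{anchor} agent in $\cI_m$. For
$n\ge1$, agent $i$ computes a minimizer $(z_{i,n},u_{i,n})$ of
\begin{equation}\label{eq:proposal}
\begin{aligned}
 \min_{z,u}\ &f_i(z,k_n)+\sum_{m\in\cM_i}\alpha^m_i
 \Bigl[c^m_n\bigl(u^m+\tfrac12(u^m)^2\bigr)-c^m_{n-1}u^m_{i,n-1}u^m\Bigr]\\
 \text{s.t.}\ \ &z\in X_i,\qquad g^m_i(z,k_n)\le u^m\le1,\quad m\in\cM_i .
\end{aligned}
\end{equation}
This problem is always feasible, and $u^m_{i,n}\in[-1,1]$. The shares $y$ and
the prices $c$ are updated by
\begin{align}
 y^m_{i,n}&=(1-\theta)y^m_{i,n-1}+\theta u^m_{i,n},\label{eq:share}\\
 b^m_n&=\kappa+\sum_{i\in\cI_m}\alpha^m_i
 \bigl[u^m_{i,n}+\psi(u^m_{i,n})-\psi(u^m_{i,n-1})\bigr],\label{eq:b}\\
 c^m_{n+1}&=\max\bigl\{c_{\min},\ c^m_n/(1-\gamma b^m_n)\bigr\}.\label{eq:price}
\end{align}
For $n\ge0$ and $k_n\le k<k_{n+1}$, the input $x_i(k)$ is a solution of the
local problem
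\begin{equation}\label{eq:local}
 \min_{x_i\in X_i}f_i(x_i,k)\quad\text{s.t.}\quad
 g^m_i(x_i,k)\le y^m_{i,n}+\kappa/2,\quad m\in\cM_i .
\end{equation}
The sum in \eqref{eq:b} is accumulated along a shortest-path tree rooted at the
anchor, and the new price returns along the same tree. This takes at most
$2\ell$ rounds.

\begin{algorithm}
\caption{Violation-free tracking, agent $i$}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $z_{i,0}=x^0_i$,
$u^m_{i,0}=y^m_{i,0}=g^m_i(x^0_i,0)$ and $c^m_0=c^m_1=c_{\min}$ for $m\in\cM_i$
\For{$k=0,1,2,\dots$}
\If{$k=k_n$ for some $n\ge1$}
\State Solve \eqref{eq:proposal} and update the shares by \eqref{eq:share}
\State Send the terms of \eqref{eq:b} to the anchors, which return
\eqref{eq:price} by round $k_{n+1}$
\EndIf
\State Apply a solution of \eqref{eq:local}
\EndFor
\end{algorithmic}
\end{algorithm}

Multiplicative prices are classical \cite{pst}, and extrapolated primal-dual
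steps appear in \cite{cp}. Weighting a quadratic regularizer by the prices is
Sherman's area convexity \cite{sherman}; see also \cite{jt}. Here these devices
are combined without a global normalization of the prices. This lets us
localize the analysis around each constraint and follow drifting data.

We first consider one constraint and drop the index $m$. For vectors indexed by
$\cI_m$, write $\ip uv=\sum_i\alpha_iu_iv_i$, and put $a_n=\kappa+\ip\one{u_n}$.
Define $\beta_n$ by $c_n=(1-\gamma\beta_n)c_{n+1}$. For $v\in[-1,1]^{\cI_m}$
let
\begin{align*}
 V_n(v)&=c_{n+1}\Bigl(\frac1\gamma-2a_n+\frac\gamma2\beta_n^2\Bigr)
 +c_n\ip{u_n}{u_n-v},\\
 \xi_{i,n}(v)&=\bigl(c_n(1+u_{i,n})-c_{n-1}u_{i,n-1}\bigr)(v_i-u_{i,n}).
\end{align*}

\begin{lemma}\label{lem:lyap}
Let $\kappa\le1$. For $n\ge0$ we have $0.88\le c_n/c_{n+1}\le1.12$ and
$40c_n\le V_n(v)\le64c_n$. For $n\ge1$ we have $|\xi_{i,n}(v)|\le7c_n$ and
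\begin{equation}\label{eq:lyap}
 V_n(v)-V_{n-1}(v)+\ip\one{\xi_n(v)}\le c_n\bigl(\kappa+\ip\one v\bigr)+7c_{\min}.
\end{equation}
\end{lemma}

\begin{proof}
The computation is given in the Appendix.
\end{proof}

\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{ass:drift} and~\ref{ass:margin} hold with
$\sigma\ge100\sqrt{\nu\ell\Lambda}$. Under Algorithm~\ref{alg:main},
\begin{enumerate}
\item every local problem \eqref{eq:local} is feasible at every round;
\item $g^m(x(k),k)\le0$ for all $m$ and all $k\ge0$;
\item $F(x(k),k)-F^\star(k)\le N\bigl(20\kappa/\sigma+2(1-\theta)^n\bigr)$ for
$k_n\le k<k_{n+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\kappa\le\sigma/5\le1/5$.

\emph{Step 1: a weighted inequality.} Let $\chi\ge0$, and let the weights
$\omega_i\ge0$ satisfy $\omega_i\le(1+\chi)\omega_j$ whenever $i\sim j$. Denote
by $\omega^m$ the weight of the anchor of $m$. Then
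$|\omega_i-\omega^m|\le\chi\omega^m$ for $i\in\cI_m$. Put
\[
 \Omega=\sum_i\omega_i,\qquad C_n=\sum_m\omega^mc^m_n,\qquad
 W_n(v)=\sum_m\omega^mV^m_n(v^m).
\]
Then $40C_n\le W_n(v)\le64C_n$ and $c_{\min}\sum_m\omega^m\le\eta\Omega$.

Let $(z_i,v_i)$ be feasible in \eqref{eq:proposal} at iteration $n$, for every
$i$. The first-order optimality condition of \eqref{eq:proposal} gives
\[
 f_i(z_{i,n},k_n)-f_i(z_i,k_n)\le\sum_{m\in\cM_i}\alpha^m_i\xi^m_{i,n}(v^m).
\]
Multiply by $\omega_i$ and sum over $i$. Replacing $\omega_i$ by $\omega^m$ on
the right costs at most $7\chi C_n$, and then \eqref{eq:lyap} applies. Also,
for any $v'$ with entries in $[-1,1]$, we have
$|W_{n-1}(v)-W_{n-1}(v')|\le C_{n-1}\|v-v'\|_\infty$ and $C_{n-1}\le1.12C_n$.
Therefore
\begin{multline}\label{eq:master}
 W_n(v)-W_{n-1}(v')+\sum_i\omega_i\bigl(f_i(z_{i,n},k_n)-f_i(z_i,k_n)\bigr)\\
 \le C_n\Bigl(\kappa+\max_m\ip\one{v^m}+7\chi+1.12\|v-v'\|_\infty\Bigr)
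 +7\eta\Omega .
\end{multline}

\emph{Step 2: the prices are bounded.} Let $\tilde x_n$ have margin $\sigma$ at
round $k_n$. These points may jump, so we smooth them. Put $\lambda=\sqrt\eta$,
$\tilde z_0=x^0$, $v_0=u_0$, and
\[
 \tilde z_n=(1-\lambda)\tilde z_{n-1}+\lambda\tilde x_n,\qquad
 v^m_{i,n}=\min\bigl\{1,\ (1-\lambda)(v^m_{i,n-1}+\eta)
 +\lambda g^m_i(\tilde x_{i,n},k_n)\bigr\}.
\]
The data change by at most $\eta$ per iteration. By convexity and induction,
$(\tilde z_n,v_n)$ is feasible in \eqref{eq:proposal} and
$\ip\one{v^m_n}\le-\sigma+\lambda$. Moreover $\|v_n-v_{n-1}\|_\infty\le3\lambda$.

Apply \eqref{eq:master} with $(z,v,v')=(\tilde z_n,v_n,v_{n-1})$ and
$\chi=\sigma/28$. By \eqref{eq:rel}, the factor that multiplies $C_n$ is at
most $-\frac34\sigma+\kappa+4.36\lambda\le-\frac34\sigma+1.22\kappa\le-\sigma/2$.
Since $|f_i|\le1$ and $7\eta\le1$,
\[
 (1+\sigma/128)\,W_n(v_n)\le W_{n-1}(v_{n-1})+3\Omega .
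\]
As $W_0(v_0)\le64\eta\Omega$, induction gives $W_n(v_n)\le384\Omega/\sigma$,
and thus $C_n\le10\Omega/\sigma$. We use this twice: first with
$\omega_i=(1+\sigma/28)^{-d_\cK(i,o)}$, where $o$ is the anchor of a given
constraint, and then with $\omega_i=1$. The result is
\begin{equation}\label{eq:cbound}
 c^m_n\le10Z/\sigma\quad\text{for all }m,\qquad \sum_mc^m_n\le10N/\sigma .
\end{equation}

\emph{Step 3: feasibility.} Fix $n$ and $k\in[k_n,k_{n+1})$. Put
$\pi_0=(1-\theta)^n$ and $\pi_j=\theta(1-\theta)^{n-j}$ for $1\le j\le n$. These
weights sum to one, $y_n=\sum_j\pi_ju_j$, and $\sum_j\pi_j(n-j+1)\le1/\theta$.
The data of rounds $k_j$ and $k$ differ by at most $\eta(n-j+1)$. Hence
$\bar z=\sum_j\pi_jz_j\in X$ satisfies
\[
 g^m_i(\bar z_i,k)\le y^m_{i,n}+\eta/\theta=y^m_{i,n}+\kappa/2 .
\]
This proves Point 1).

If real numbers $Q_0,\dots,Q_n$ lie in an interval of length $\Delta$, then
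\begin{equation}\label{eq:abel}
 \Bigl|\sum_{j=1}^n\pi_j(Q_j-Q_{j-1})\Bigr|\le\theta\Delta .
\end{equation}
Indeed, for $n\ge1$ the sum is $\theta$ times the difference between $Q_n$ and
a convex combination of $Q_0,\dots,Q_{n-1}$.

Fix $m$. From \eqref{eq:price},
$\gamma b_j\le-\ln(1-\gamma b_j)\le\ln(c_{j+1}/c_j)$. Therefore
$a_j\le Q_j-Q_{j-1}$, where $Q_j=50\ln c_{j+1}-\sum_i\alpha_i\psi(u_{i,j})$. The
range of $\psi$ on $[-1,1]$ has length $4$. By \eqref{eq:cbound}, the $Q_j$ lie
in an interval of length $50\ln(10\bar MZ/(\sigma\eta))+4\le50\Lambda$. Since
$a_0\le\kappa-\sigma<0$, we obtain
\[
 \kappa+\ip\one{y_n}=\sum_{j=0}^n\pi_ja_j\le50\Lambda\theta=\kappa/2 .
\]
Summing the constraints of \eqref{eq:local} with the weights $\alpha^m_i$ now
gives Point 2).

\emph{Step 4: cost.} Let $x^\star$ be optimal at round $k$, and now put
$v^m_{i,j}=g^m_i(x^\star_i,k_j)$ for $0\le j\le n$. Then
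$\ip\one{v^m_j}\le\eta(n-j+1)$ and $\|v_j-v_{j-1}\|_\infty\le\eta$. Apply
\eqref{eq:master} with $\omega_i=1$ and $\chi=0$, use \eqref{eq:cbound}, and
move the costs to round $k$. For $1\le j\le n$ this yields
\begin{multline*}
 F(z_j,k)-F^\star(k)\le W_{j-1}(v_{j-1})-W_j(v_j)\\
 +\frac{10N}\sigma\bigl(\kappa+\eta(n-j+1)+1.12\eta\bigr)+7\eta N+2N\eta(n-j+1).
\end{multline*}
For $j=0$ the left-hand side is at most $2N$. All $W_j(v_j)$ lie in
$[0,640N/\sigma]$. Averaging with the weights $\pi_j$ and using
\eqref{eq:abel}, we get
\[
 F(\bar z,k)-F^\star(k)\le2N(1-\theta)^n
 +\frac N\sigma\bigl(640\theta+16\kappa+19\eta\bigr).
\]
The last bracket is at most $20\kappa$ by \eqref{eq:rel}. Finally,
$F(x(k),k)\le F(\bar z,k)$, because $\bar z_i$ is feasible in \eqref{eq:local}.
This proves Point 3).
\end{proof}

\begin{remark}[Required margin]\label{rem:margin}
Let $\nu\le\frac12$. Since $Z\le N$, Theorem~\ref{thm:alg} applies on every
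network once $\sigma\ge C\sqrt{\nu\ell\ln(N\bar M/\nu)}$, for an absolute
constant $C$. Suppose further that the balls of radius $r$ in $\cK$ contain at
most $A(1+r)^p$ agents. Then $Z=O(\sigma^{-p})$, and
$\sigma\ge C_{A,p}\sqrt{\nu\ell\ln(\bar M/\nu)}$ suffices. In this case neither
the parameters nor the per-agent guarantees depend on $N$.
\end{remark}

\begin{remark}[Memory and communication]
Apart from relayed messages, agent $i$ stores $O(|\cM_i|)$ scalars. Each link
of the tree of a constraint carries one scalar in each direction per iteration.
If $f_i$ is quadratic, the $g^m_i$ are affine and $X_i$ is a polytope, then
\eqref{eq:proposal} and \eqref{eq:local} are QPs.
\end{remark}

\section{Special cases: dense, planar and expander networks}\label{sec:cases}

Say that $\cG$ is \emph{$\Gamma$-decomposable} if, for every $r>0$, there is a
random partition of $\cI$ into sets of diameter at most $r$ that separates any
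two agents $i,j$ with probability at most $\Gamma d(i,j)/r$. Every graph is
$O(\ln N)$-decomposable \cite{bartal}. The constant $\Gamma$ can be taken
independent of $N$ for planar graphs, for graphs that exclude a fixed minor
\cite{kpr,abraham}, and for graphs of bounded doubling dimension
\cite{gkl,filtser}.

\begin{corollary}\label{cor:cases}
Let $\cG$ be $\Gamma$-decomposable, and let $\cK$ join all pairs at distance at
most $\ell$, where $1\le\ell\le D$. Then
\[
 \min\{\tfrac13,\ \sqrt{\nu\ell},\ \tfrac12\nu D\}\ \le\ \rho\ \le\
 \min\{1,\ 2\sqrt{\Gamma\nu\ell},\ \nu D\}.
\]
In particular,
\begin{enumerate}
\item for collective constraints ($\ell=D$), $\sigma^\star\asymp\min\{1,\nu D\}$
on every graph;
\item on graphs that exclude a fixed minor, and on graphs of bounded doubling
dimension, $\sigma^\star\asymp\min\{1,\sqrt{\nu\ell},\nu D\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
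Let $\mu_i$ be the law of the smallest index in the part that contains $i$.
This gives $\eps(r)\le\Gamma\ell/r$. The upper bound follows from the choice
$r=\sqrt{\Gamma\ell/\nu}$ and from \eqref{eq:trivial}.

For the lower bound, let $r$ be an integer. If $2r\ge D$, then
$\nu r\ge\nu D/2$. Otherwise, take two agents at distance $2r+1$. Their vectors
$\mu_i$ have disjoint supports, and they are joined by at most $1+2r/\ell$
edges of $\cK$. Hence $\eps(r)\ge\ell/(2r+\ell)$. For $r\le\ell$ this is at
least $\frac13$. For $r>\ell$ we get
$\eps(r)+\nu r\ge\ell/(3r)+\nu r\ge\sqrt{\nu\ell}$. Points 1) and 2) now follow
from Theorem~\ref{thm:law}.
\end{proof}

For $\cK=\cG$, Corollary~\ref{cor:cases} gives $\sigma^\star=O(\sqrt{\nu\ln N})$
on every graph. The logarithm cannot be removed. Recall that there is $h_0>0$
such that, for all large even $n$, some $3$-regular graph on $n$ vertices has
at least $h_0|S|$ edges leaving each vertex set $S$ with $|S|\le n/2$
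\cite{bollobas}. We call such a graph an expander.

\begin{corollary}\label{cor:expander}
Let $\cK=\cG$ be obtained from an expander on $n\ge16$ vertices by replacing
every edge with a path of $s$ edges.
\begin{enumerate}
\item If $s=1$, then $\sigma^\star\asymp\min\{1,\nu\ln N\}$.
\item If $1/\nu\le n\le e^{1/\nu}$ and $s=\lceil(\nu\ln n)^{-1/2}\rceil$, then
$\sigma^\star\asymp\sqrt{\nu\ln N}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $r\le s(\log_2n-3)$ and let $\mu$ attain $\eps(r)$. Every ball $B(o,r)$
contains at most $2^{r/s+2}\le n/2$ vertices of the expander. Apply the
expansion property to the level sets of $i\mapsto\mu_i(o)$. This gives
$\sum_{\{i,j\}}|\mu_i(o)-\mu_j(o)|\ge h_0\sum_i\mu_i(o)$, where the sums run
over the edges and the vertices of the expander. Summing over $o$ yields
$\frac{3n}2\cdot2s\,\eps(r)\ge h_0n$. Thus
\[
 \rho\ge\min\{h_0/(3s),\ \nu s(\log_2n-3)\}.
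\]
In case 1), $D=O(\ln N)$, so \eqref{eq:trivial} gives the matching upper bound.
In case 2), $\ln N\asymp\ln n$, so Corollary~\ref{cor:cases} gives it.
\end{proof}

In case 2) we have $N\ge1/\nu$, and the instances in the lower bound have
$|\cM_i|\le4$. By Remark~\ref{rem:margin}, the margin needed by
Algorithm~\ref{alg:main} is therefore optimal on these networks up to a
constant, as long as $\bar M$ is polynomial in $N$. On lattices with
$D\ge\nu^{-1/2}$ it is optimal up to a factor $O(\sqrt{\ln(\bar M/\nu)})$.

\section{Application to safe distributed control}\label{sec:cbf}

\subsection{Sampled-data CBF filters}

Consider agents $\dot p_i=\mathfrak f_i(p_i)+\mathfrak g_i(p_i)x_i$ with locally
Lipschitz vector fields and inputs in compact convex sets $X_i$. Let the safe
set $\mathcal C=\{p:h^m(p)\ge0,\ m\in\cM\}$ be compact, with each $h^m$
continuously differentiable. Suppose that, for some $\lambda>0$, each
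$-\dot h^m-\lambda h^m$ is a positive multiple of
$\sum_{i\in\cI_m}\alpha^m_ig^m_i(x_i,p)$, where $g^m_i$ is affine in $x_i$. Let
$f_i(x_i,p)$ be a positive multiple of $\|x_i-x_{nom,i}(p)\|^2$. As in
\cite{tan}, agent $i$ obtains its own functions from local measurements.

Assume that, in a neighborhood of $\mathcal C$, these functions are bounded by
$1$ in absolute value and, for fixed $x_i$, change at rate at most $L$ along
all trajectories with inputs in $X$. Assume also that the centralized problem
has margin $\sigma$ at every $p\in\mathcal C$, and that an input with this
margin is given at $p(0)\in\mathcal C$. A round lasts $\tau$ seconds, inputs
are held during a round, and $\nu=L\tau$.

\begin{corollary}\label{cor:cbf}
Replace each $g^m_i$ by $(g^m_i+\nu)/(1+\nu)$. If $\sigma\ge8\rho$, the
controller of Proposition~\ref{prop:upper} keeps $p(t)\in\mathcal C$ for all
$t\ge0$. So does Algorithm~\ref{alg:main}, if it is tuned for the margin
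$\sigma/2$ and this margin satisfies the condition of Theorem~\ref{thm:alg}.
\end{corollary}

\begin{proof}
Either condition implies $\nu\le\sigma/8$. The modified constraints therefore
have margin $(\sigma-\nu)/(1+\nu)\ge\sigma/2$ on $\mathcal C$. Suppose that
$p(t)\in\mathcal C$ for $t\le k\tau$. The data up to round $k$, continued as
constants, form a $(\nu,\sigma/2)$-instance. The controllers are causal and
violation-free, so the original constraints are at most $-\nu$ at time $k\tau$.
They stay nonpositive during the round, as long as $p$ is in the neighborhood.
Then $\dot h^m\ge-\lambda h^m$ for all $m$, so $p$ cannot leave $\mathcal C$. By
compactness the solution exists up to time $(k+1)\tau$, and induction completes
the proof.
\end{proof}

For example, consider constraints between neighbors on a planar network. A
period $\tau$ of order $\sigma^2/L$ is sufficient for any number of agents. For
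collective constraints, a period of order $\sigma/(LD)$ is sufficient. By
Corollary~\ref{cor:cases}, neither order can be improved by a filter that must
be violation-free on all instances, provided in the planar case that $D$ is at
least of order $1/\sigma$.

\subsection{Impossibility of scalable safety}

A brief violation of a CBF condition need not make the state unsafe.
Theorem~\ref{thm:scale} shows that, without Property~A, safety of the state is
lost as well. Take $\cK=\cG$, and attach to the instances of
Lemma~\ref{lem:ramp} the integrators and state constraints
\[
 p_{ij}(k+1)=p_{ij}(k)+x_{ij}(k)/3+b_e(k),\qquad p_{ij}(0)=0,\qquad
 h^e=H-(p_{ij}+p_{ji})/2\ge0 .
\]
Here $b_e$ is a slowly varying, locally measured disturbance. The states of an
agent and of its neighbors are determined by information that the agent already
has, so measuring them adds nothing. We have
$h^e(T+1)=H-\sum_{k\le T}g^e(x(k),k)$.

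A centralized controller can increase every $h^e$ by $\sigma$ per round. Now
consider a family without Property~A, such as the expanders, and the margin
$\sigma>0$ from the proof of Theorem~\ref{thm:scale}. For every $\nu>0$ and
every initial clearance $H$, the family contains a network on which each
distributed controller reaches $h^e<0$ for some admissible disturbance. This
holds whether or not the controller is based on barrier functions.

\section{Conclusion}

We determined, up to absolute constants and on every network, the Slater margin
that is needed to satisfy drifting coupled constraints with bounded inputs and
a finite communication speed. The answer is governed by the profile of
Property~A, which also decides whether safe distributed control scales at a
fixed communication rate. A primal decomposition algorithm with scalar messages
attains the worst-case optimal margin and keeps every local problem feasible.
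The constants have not been optimized, and the analysis assumes fixed graphs
and synchronous rounds. It remains open whether an algorithm as light as
Algorithm~\ref{alg:main} can attain the critical margin on every network.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
On $[-1,1]$, the function $\psi$ is $3$-Lipschitz and its range has length $4$.
Thus $|a_n|\le2$ and $|b_n|\le6$. We have $\beta_0=0$. For $n\ge1$ put
$\zeta_n=\beta_n-b_n$. By \eqref{eq:price}, either $\zeta_n=0$, or
$c_{n+1}=c_{\min}$ and $b_n<\beta_n\le0$. In both cases
\[
 |\beta_n|\le6,\qquad0.88\le c_n/c_{n+1}\le1.12,\qquad\beta_n\zeta_n\le0,\qquad
 c_n\zeta_n\le7c_{\min}.
\]
The first bracket in $V_n(v)$ lies in $[46,\,54.36]$, and
$\ip{u_n}{u_n-v}\in[-\frac14,2]$. This gives $40c_n\le V_n(v)\le64c_n$. Also,
$|\xi_{i,n}(v)|\le2(2c_n+c_{n-1})\le7c_n$.

For \eqref{eq:lyap}, define
\[
 \delta=\ip{u_n-u_{n-1}}{u_n-u_{n-1}}^{1/2},\qquad
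 S=\ip{u_n}{u_n}-\ip{u_{n-1}}{u_{n-1}},\qquad
 E=\sum_i\alpha_i\bigl(\psi(u_{i,n})-\psi(u_{i,n-1})\bigr).
\]
Then $|S|\le2\delta$, $|E|\le3\delta$, $E=2(a_n-a_{n-1})-S/2$ and
$\beta_n=a_n+E+\zeta_n$. Expanding $\xi_n$ gives
\begin{multline}\label{eq:id1}
 \ip\one{\xi_n(v)}+c_n\ip{u_n}{u_n-v}-c_{n-1}\ip{u_{n-1}}{u_{n-1}-v}\\
 =c_n\ip\one{v-u_n}+c_{n-1}\ip{u_{n-1}}{u_n-u_{n-1}}
 =c_n\bigl(\kappa+\ip\one v-a_n\bigr)+\tfrac12c_{n-1}(S-\delta^2).
\end{multline}
Using $c_{n+1}-c_n=\gamma c_{n+1}\beta_n$ twice, we also have
\begin{align}
 c_{n+1}\Bigl(\frac1\gamma-2a_n\Bigr)-c_n\Bigl(\frac1\gamma-2a_{n-1}\Bigr)
 &=c_n\beta_n-2c_n(a_n-a_{n-1})+\gamma c_{n+1}\beta_n(\beta_n-2a_n)\notag\\
 &=c_n\bigl(a_n-\tfrac12S+\zeta_n\bigr)
 +\gamma c_{n+1}\beta_n(2E+2\zeta_n-\beta_n).\label{eq:id2}
\end{align}
The left-hand side of \eqref{eq:lyap} is the sum of \eqref{eq:id1},
\eqref{eq:id2} and $\frac\gamma2(c_{n+1}\beta_n^2-c_n\beta_{n-1}^2)$. Since
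$c_n-c_{n-1}=\gamma c_n\beta_{n-1}$ and $\beta_n\zeta_n\le0$, it is at most
\[
 c_n\bigl(\kappa+\ip\one v\bigr)+c_n\zeta_n
 +\gamma c_{n+1}\bigl(2\beta_nE-\tfrac12\beta_n^2\bigr)
 -\tfrac\gamma2c_n\bigl(\beta_{n-1}S+\beta_{n-1}^2\bigr)-\tfrac12c_{n-1}\delta^2 .
\]
Now $2\beta_nE-\frac12\beta_n^2\le2E^2\le18\delta^2$ and
$-\beta_{n-1}S-\beta_{n-1}^2\le S^2/4\le\delta^2$. The last three terms
therefore sum to at most
\[
 c_{n-1}\delta^2\Bigl(\frac{0.36}{0.88^2}+\frac{0.01}{0.88}-\frac12\Bigr)\le0 .
\]
Together with $c_n\zeta_n\le7c_{\min}$, this proves \eqref{eq:lyap}.
\end{proof}

\end{document}
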